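# EXACT CONDITIONS FOR POSTERIOR PROPRIETY IN THE LATENT CURE RATE MARKER MODEL

Claude

*Autonomous unpublished manuscript*

To determine which noninformative priors can be used with the latent cure rate marker model, we replace the sufficient conditions for posterior propriety of Kim, Xi and Chen (2009) by necessary and sufficient ones. We assume positive observation times, at least one event and prior independence of the four parameter blocks. The criterion covers all normal-type and gamma-type priors, proper or not. Under a uniform prior for the regression coefficients and a Jeffreys-type prior for the hazards, it reduces to five explicit conditions, and in this case we also characterize the priors of arbitrary form for the cure rates that give a proper posterior. Over the whole normal and gamma family, deciding propriety is coNP-complete.

**1. Introduction.** The promotion time model [Yakovlev and Tsodikov (1996) and Chen, Ibrahim and Sinha (1999)] describes survival in a population where some patients never relapse. Kim, Xi and Chen (2009), hereafter KXC, combined $G$ such models with ordered cure rates in order to sort prostate cancer patients into risk groups. Their latent cure rate marker (LCRM) model was later extended to a nonparametric mixing distribution by Li and Lee (2017). Prior information about latent groups is scarce, which makes improper priors attractive. However, improper priors are hazardous in mixtures because a component may be empty [Diebolt and Robert (1994)], and a Gibbs sampler need not reveal that the posterior does not exist [Hobert and Casella (1996)].

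Theorem 1 of KXC gives sufficient conditions for propriety under a uniform prior for the $p$ regression coefficients and a Jeffreys-type prior for the piecewise constant hazard. That result has three limitations. First, some interval of the time partition must contain $p+1$ events with affinely independent covariates, so a partition with one event per interval is excluded. Second, the prior for the cure rate parameters must be of gamma type with an exponential tail, which excludes all pure power priors. Third, it does not say what happens when a condition fails, or when the hazards receive a different improper prior.

We remove all three limitations. Theorem 1 below decides propriety for all normal-type and gamma-type priors and all data with positive observation times and at least one event. Theorem 2 puts the answer in closed form in the setting of KXC. Theorem 3 shows that, unless P = NP, no polynomial-time test covers the whole family. Theorem 4 keeps the priors of KXC's theorem for the coefficients and hazards, allows any prior for the cure rates, and finds the exact order of the integrated likelihood. In particular, for every data set covered by KXC, the posterior is proper if and only if the prior for the membership coefficients is proper and $\min(\theta_G,1)^d$ is integrable under the prior. Here $d$ is the number of events and $\exp(-\theta_G)$ is the smallest cure rate.

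The model and notation are set out in Section 2. Section 3 treats normal-type and gamma-type priors, and Section 4 treats arbitrary priors for the cure rates. Section 5 draws consequences for the prostate cancer analysis, and Section 6 discusses related work. Proofs are collected in the Appendix.

**2. The model.**

2.1. *Preliminary.* Subject $i=1,\ldots,n$ has observed time $y_i$, event indicator $\nu_i$, and covariates $\mathbf x_i\in R^p$ and $\mathbf z_i$. Write $\mathcal E=\{i:\nu_i=1\}$, $\mathcal C=\{i:\nu_i=0\}$ and $d=|\mathcal E|$. Throughout the paper, $d\ge1$ and all $y_i>0$. A subject censored at time zero has likelihood one and may be deleted.

Fix $0=s_0<s_1<\cdots<s_J=\infty$, and let the baseline hazard be $\lambda_j=e^{u_j}$ on $(s_{j-1},s_j]$. Let $j_i$ index the interval containing $y_i$, and let $d_j$ count the events in interval $j$. Define

$$
\Lambda_i=e^{\mathbf x_i'\boldsymbol\beta}\sum_{l\le j_i}\lambda_l\{\min(y_i,s_l)-s_{l-1}\},\qquad
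\eta_i=\mathbf x_i'\boldsymbol\beta+u_{j_i},\qquad
M_i=\mathbf x_i'\boldsymbol\beta+\max_{l\le j_i}u_l .
$$

We write $f\asymp h$ if $K^{-1}h\le f\le Kh$ for a constant $K$ that does not depend on the model parameters. The positive constants $K$ and $c$ may change from line to line. Every exposure time in $\Lambda_i$ is positive, so

$$
\eta_i\le M_i,\qquad \Lambda_i\asymp e^{M_i}. \tag{1}
$$

We also write $x^+=\max(x,0)$, $\mathbf e_j$ for a unit vector and $\mathbf 1$ for a vector of ones.

2.2. *The latent cure rate marker model.* A subject with cure rate $e^{-\vartheta}$ contributes

$$
f_i(\vartheta)=(\vartheta e^{\eta_i-\Lambda_i})^{\nu_i}\exp\{-\vartheta(1-e^{-\Lambda_i})\}
$$

to the likelihood. In the LCRM model, $\vartheta$ takes one of the values $0<\theta_1<\cdots<\theta_G$, with probabilities $p_{ik}(\boldsymbol\phi)=\exp(\mathbf z_i'\boldsymbol\phi_k)/\sum_l\exp(\mathbf z_i'\boldsymbol\phi_l)$, where $\boldsymbol\phi_G=\mathbf 0$. The observed data likelihood is

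$$
L(\boldsymbol\beta,\boldsymbol\theta,\boldsymbol\phi,\boldsymbol\lambda|D_{obs})=\prod_{i=1}^n\sum_{k=1}^Gp_{ik}(\boldsymbol\phi)f_i(\theta_k). \tag{2}
$$

**3. Posterior propriety under normal-type and gamma-type priors.** The joint prior is the product of priors for $\boldsymbol\beta$, $\boldsymbol\lambda$, $\boldsymbol\theta$ and $\boldsymbol\phi$. The prior for $\boldsymbol\phi$ is any nonzero $\sigma$-finite measure. When $G=1$, $\boldsymbol\phi$ is absent and its prior counts as proper. In this section,

$$
\pi(\boldsymbol\beta)\propto\exp(\boldsymbol\alpha'\boldsymbol\beta-\boldsymbol\beta'\Omega\boldsymbol\beta/2),\qquad
\pi(\boldsymbol\lambda)\propto\prod_{j=1}^J\lambda_j^{a_{0j}-1}e^{-b_{0j}\lambda_j}, \tag{3}
$$

$$
\pi(\boldsymbol\theta)\propto\prod_{k=1}^G\theta_k^{a_k-1}e^{-b_k\theta_k},\qquad 0<\theta_1<\cdots<\theta_G. \tag{4}
$$

Here $\Omega$ is positive semidefinite, $b_{0j},b_k\ge0$, and $\boldsymbol\alpha$, $a_{0j}$ and $a_k$ are unrestricted. This family contains all the priors that KXC consider for fixed $G$. Their theorem concerns the special case

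$$
\pi(\boldsymbol\beta)\propto1,\qquad \pi(\boldsymbol\lambda)\propto\prod_{j=1}^J\lambda_j^{-1}. \tag{5}
$$

Put $A_k=a_1+\cdots+a_k$, $B_k=a_k+\cdots+a_G$ and $\mathcal T=\{k:b_k=\cdots=b_G=0\}$. We use the following conditions.

(C1) $d_j\ge1$ for $j=1,\ldots,J$.

(C2) Only $\boldsymbol\beta=\mathbf 0$ satisfies $\mathbf x_i'\boldsymbol\beta\ge\mathbf x_h'\boldsymbol\beta$ for all $i,h\in\mathcal E$ with $j_i\le j_h$.

(C3) The prior for $\boldsymbol\phi$ is proper.

(C4) $A_k>0$ for all $k<G$, and $d+A_G>0$.

(C5) $B_k<0$ for all $k\in\mathcal T$.

Let $\mathcal K$ be the set of $\mathbf w=(\boldsymbol\beta,\mathbf u,\mathbf t)\in R^{p+J+G}$ such that

- $0\le t_1\le\cdots\le t_G$ and $\Omega\boldsymbol\beta=\mathbf 0$;
- $u_j\le0$ whenever $b_{0j}>0$, and $t_k=0$ whenever $b_k>0$;
- $M_i\le-t_1$ for all $i\in\mathcal E$ and, if $t_1>0$, also for all $i\in\mathcal C$.

On $\mathcal K$ define

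$$
\Phi(\mathbf w)=\boldsymbol\alpha'\boldsymbol\beta+\sum_ja_{0j}u_j+\sum_ka_kt_k+\sum_{i\in\mathcal E}\big[\eta_i+\max\{t_k:t_k\le-M_i\}\big]. \tag{6}
$$

With $t_k=\log\theta_k$, the points of $\mathcal K$ are directions in which the posterior kernel decays no faster than exponentially, and $\Phi$ is its rate of growth.

THEOREM 1. *Under the priors (3) and (4), the posterior is proper if and only if* (C3) *and* (C4) *hold and $\Phi(\mathbf w)<0$ for every nonzero $\mathbf w\in\mathcal K$.*

Since $\Phi$ is piecewise linear, the criterion amounts to finitely many linear programs. In the setting of KXC it can be solved explicitly.

THEOREM 2. *Under the priors (4) and (5), the posterior is proper if and only if* (C1)–(C5) *hold.*

KXC assume (C1), a normal prior for $\boldsymbol\phi$, $a_1,\ldots,a_{G-1}>0$, $d+A_G>0$ and $b_G>0$. They also assume that the vectors $(1,\mathbf x_i')$ of the events in a single interval have rank $p+1$. These assumptions imply (C1)–(C5), so their theorem follows from Theorem 2.

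Condition (C2) says that no nonzero linear score is constant over the events within each interval and nonincreasing from one interval to the next. It pools information across intervals and does not involve the censored subjects. For example, let

$$
n=d=J=p+2,\qquad j_i=i,\qquad \mathbf x_1=\mathbf x_J=\mathbf 0,\qquad \mathbf x_{l+1}=\mathbf e_l\quad(1\le l\le p). \tag{7}
$$

Each interval has just one event. Nevertheless (C2) holds, because its inequalities give $0\ge\beta_1\ge\cdots\ge\beta_p\ge0$.

Three other cases of practical interest have simple answers. Write $C_m=a_{01}+\cdots+a_{0m}$, with $C_0=0$.

COROLLARY 1. *Take the priors (3) and (4), and assume the necessary conditions* (C3) *and* (C4).

(a) *Suppose $b_G>0$. The posterior is proper if and only if*
$$\Big(\boldsymbol\alpha+\sum_{i\in\mathcal E}\mathbf x_i,\ a_{01}+d_1,\ldots,a_{0J}+d_J\Big)$$
*lies in the interior of the convex cone in $R^{p+J}$ generated by the vectors $(\mathbf x_i,\mathbf e_l)$ with $i\in\mathcal E$ and $l\le j_i$, $(\mathbf 0,\mathbf e_j)$ with $b_{0j}>0$, and $(\Omega\boldsymbol\gamma,\mathbf 0)$ with $\boldsymbol\gamma\in R^p$.*

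(b) *Suppose $\Omega$ is positive definite and $d_J\ge1$. The posterior is proper if and only if $a_{0j}+d_j>0$ for all $j$, $B_k<\min_{0\le m\le J}C_m$ for all $k\in\mathcal T\setminus\{1\}$, and $B_1<C_J$ when $1\in\mathcal T$.*

(c) *Suppose $\pi(\boldsymbol\beta)\propto1$, all $a_{0j}$ and $b_{0j}$ are positive, and some $b_k$ is positive. The posterior is proper if and only if* (C5) *holds and $\{\mathbf x_i:i\in\mathcal E\}$ spans $R^p$.*

In general, the maximum in (6) makes the problem combinatorial. Let $\Gamma$ be a simple graph on $\{1,\ldots,p\}$, and let $\iota(\Gamma)$ be the largest size of a set of pairwise nonadjacent vertices. Form a data set $D_\Gamma$ with $J=1$ and no censoring by placing $p+2$ subjects at each of the following covariate vectors: $\mathbf 1$, $\mathbf 1+\mathbf e_l$ for each vertex $l$, and $\mathbf 1+\mathbf e_l+\mathbf e_m$ for each edge $lm$.

THEOREM 3. *Assume* (C3).

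(a) *For the data $D_\Gamma$, let $G=2$, $\pi(\boldsymbol\beta,\lambda_1)\propto1$ and $\pi(\boldsymbol\theta)\propto e^{-\theta_1}\theta_2^{-\kappa-1}$. The posterior is proper if and only if $\iota(\Gamma)<\kappa<d+1$.*

(b) *Given the $\nu_i$, the $j_i$, rational covariates and rational hyperparameters in (3) and (4), deciding whether the posterior is proper is coNP-complete.*

Thus replacing the Jeffreys-type prior for the hazard by a uniform prior can turn an easy check into an intractable one.

**4. Posterior propriety under arbitrary priors for the cure rates.** We now keep (5) and let $\pi(d\boldsymbol\theta)$ be any nonzero $\sigma$-finite measure on $\{0<\theta_1<\cdots<\theta_G\}$. Exponential rates no longer suffice, and we need the exact order of the integrated likelihood

$$
L^*(\boldsymbol\theta)=\int L(\boldsymbol\beta,\boldsymbol\theta,\boldsymbol\phi,\boldsymbol\lambda|D_{obs})\,d\boldsymbol\beta\,d\mathbf u\,\pi(d\boldsymbol\phi).
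$$

For $\boldsymbol\tau\in R^n$ and $S\subseteq\mathcal C$, define a polyhedron and an affine function by

$$
P(\boldsymbol\tau,S)=\{(\boldsymbol\beta,\mathbf u):M_i+\tau_i\le0\text{ for all }i\notin S\},\qquad
R_{\boldsymbol\tau}=-\sum_{i\in\mathcal E}(\eta_i+\tau_i).
$$

The polyhedron has nonempty interior, and $R_{\boldsymbol\tau}\ge0$ on it by (1). Let $\rho(\boldsymbol\tau,S)$ be the minimum of $R_{\boldsymbol\tau}$ over $P(\boldsymbol\tau,S)$. Let $\mu(\boldsymbol\tau,S)$ be the volume of the part of $P(\boldsymbol\tau,S)$ where $R_{\boldsymbol\tau}\le\rho(\boldsymbol\tau,S)+1$. For $\boldsymbol\vartheta\in(0,\infty)^n$, set $\tau_i=\log^+\vartheta_i$ and

$$
W_0(\boldsymbol\vartheta)=\Big\{\prod_{i\in\mathcal E}\min(\vartheta_i,1)\Big\}\sum_{S\subseteq\mathcal C}\mu(\boldsymbol\tau,S)\exp\Big\{-\rho(\boldsymbol\tau,S)-\sum_{i\in S}\vartheta_i\Big\}.
$$

Let $W(\boldsymbol\theta)=\sum_{\mathbf g}W_0(\theta_{g_1},\ldots,\theta_{g_n})$, where $\mathbf g$ ranges over $\{1,\ldots,G\}^n$. Finally, define the rank deficiency

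$$
r=p+J-\operatorname{rank}\{(\mathbf x_i,\mathbf e_{j_i}):i\in\mathcal E\}.
$$

THEOREM 4. *Take the prior (5) and an arbitrary prior for $\boldsymbol\theta$.*

(a) *The posterior is proper if and only if* (C1)–(C3) *hold and $\int W(\boldsymbol\theta)\,\pi(d\boldsymbol\theta)<\infty$.*

(b) *Under* (C1)–(C3), *$L^*\asymp W$ and*
$$
K^{-1}\min(\theta_G,1)^d\le W(\boldsymbol\theta)\le K\min(\theta_G,1)^d\,(1+\log^+\theta_G-\log^+\theta_1)^r. \tag{8}
$$
*For the data (7), $r=p$ and $W$ has the order of the upper bound on $\{\theta_1\ge1\}$.*

(c) *If $r=0$, the posterior is proper if and only if* (C3) *holds and*
$$
\int\min(\theta_G,1)^d\,\pi(d\boldsymbol\theta)<\infty .
$$

The data assumptions of KXC imply $r=0$, so part (c) applies to every data set that they cover. In contrast, for the data (7) with $G\ge2$, part (b) shows that even proper priors for $\boldsymbol\theta$ and $\boldsymbol\phi$ can give an improper posterior.

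The estimates behind Theorem 4 hold for subject-specific cure rates, with constants that do not involve $G$. They therefore extend beyond finite mixtures.

COROLLARY 2. *Let the likelihood be $\prod_if_i(\vartheta_i)$, with the prior (5). Let $\boldsymbol\vartheta$ have any proper prior, independent of $(\boldsymbol\beta,\boldsymbol\lambda)$, such that $E(1+\log^+\vartheta_i)^r<\infty$ for $i\in\mathcal E$. The posterior is proper if and only if* (C1) *and* (C2) *hold.*

The moment condition is void when $r=0$. Subject to it, the corollary covers a random $G$ with unbounded support and proper conditional priors. It also covers the Dirichlet process version of the model suggested in Section 6 of KXC.

**5. Consequences for the prostate cancer analysis.** The data analyzed by KXC have $n=1235$, $d=261$ and $p=5$, and their preferred model has $G=3$ and $J=5$. We use only these published figures and have not checked (C1) or (C2) on the individual records.

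KXC use proper priors with $a_k=c_0^{-2}$ and $b_k=(c_0^2\theta_{0k})^{-1}$, and report stable results for $0.5\le c_0\le10$. This stability cannot persist as $c_0\to\infty$ with the other priors fixed. The limit $a_k=b_k=0$ violates (C4), so by Theorem 1 and Fatou's lemma the integral of the posterior kernel tends to infinity. The integral over any compact set of $\boldsymbol\theta$ in $(0,\infty)^3$ stays bounded, since (1) gives $L\le K\theta_3^d$. Hence the posterior probability of every such set tends to zero. A uniform prior for $\boldsymbol\phi$ is likewise ruled out by (C3).

A pure power prior is nevertheless available. Take (5) and $\pi(\boldsymbol\theta)\propto\theta_3^{-3-\kappa}$, so that $(a_1,a_2,a_3)=(1,1,-2-\kappa)$ and all $b_k=0$. If the data satisfy (C1) and (C2), Theorem 2 shows that the posterior is proper exactly when $0<\kappa<261$. Multiplying by $\theta_3^m$ only changes $\kappa$ to $\kappa-m$, so $E(\theta_3^m|D_{obs})$ is then finite exactly when $\kappa-261<m<\kappa$. In particular, a finite posterior standard deviation for $\theta_3$ requires $\kappa>2$. In the same way, Theorem 1 decides whether any product of powers of the hazard ratios, the $\lambda_j$ and the $\theta_k$ has a finite posterior mean.

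**6. Discussions.** Propriety results for related survival models appear in Chen, Ibrahim and Sinha (1999), Kim et al. (2007) and Banerjee et al. (2007). The closest exact result is that of Chen, Ibrahim and Shao (2006), who give necessary and sufficient conditions for the Cox model. Condition (C2) is an overlap condition of their type, with risk sets restricted to uncensored subjects. Such conditions go back to binary regression [Albert and Anderson (1984) and Chen and Shao (2001)]; see Rao and Roy (2023) for mixed models. None of these results involves latent ordered cure rates. For mixtures, Kamary, Lee and Robert (2018) obtain proper posteriors from an improper prior on global parameters and proper priors on the remaining ones. The power prior in Section 5 has a similar structure.

Three of our tools are borrowed. Expanding a mixture likelihood over allocations is standard [Diebolt and Robert (1994)]. Proving propriety by an exponential bound in the norm of the parameter is the approach of Michalak and Morris (2016). Reading off convergence from piecewise linear growth rates on the logarithmic scale is familiar from Mellin integrals [Nilsson and Passare (2013) and Berkesch, Forsgård and Passare (2014)], and has been applied to marginal likelihoods by Borinsky et al. (2023). Our integrand is not a product of powers of polynomials, so we prove the version that we need as Lemma 1.

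All the results assume a fixed partition and independent prior blocks, and Theorem 4 assumes (5). When $r>0$, the function $W$ has exponentially many terms, and (8) is the practical way to use it.

## APPENDIX: PROOFS OF THEOREMS

Expanding (2) gives

$$
\int L\,\pi(d\boldsymbol\phi)=\sum_{\mathbf g}q_{\mathbf g}\prod_if_i(\theta_{g_i}),\qquad q_{\mathbf g}=\int\prod_ip_{ig_i}(\boldsymbol\phi)\,\pi(d\boldsymbol\phi)>0. \tag{A.1}
$$

The $q_{\mathbf g}$ sum to the total prior mass of $\boldsymbol\phi$. If (C3) fails, some $q_{\mathbf g}$ is infinite and the posterior is improper, whatever the other priors are. We therefore assume (C3) from now on. The posterior is then proper if and only if each $\prod_if_i(\theta_{g_i})$ is integrable under the prior.

LEMMA 1. *Let $\mathcal D\subseteq R^N$ be a closed convex cone with nonempty interior, let $\ell$ be linear, and let $Q$ be Lipschitz and positively homogeneous of degree one. Let $\Psi\ge c(Q^+)^2$ be measurable and bounded on each set $\{Q\le s\}$. Then $\int_{\mathcal D}e^{\ell-\Psi}<\infty$ if and only if $\ell(\mathbf w)<0$ for every nonzero $\mathbf w\in\mathcal D$ with $Q(\mathbf w)\le0$.*

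PROOF. Suppose the condition holds. On the compact set of unit vectors in $\mathcal D$ with $\ell\ge0$, the function $Q$ is bounded below by a positive constant. Hence, for large $H$, $\ell-HQ^+$ is negative at all unit vectors of $\mathcal D$. By compactness and homogeneity, $\ell-HQ^+\le-\varepsilon\|\mathbf w\|$ on $\mathcal D$ for some $\varepsilon>0$. Since $\Psi\ge HQ^+-H^2/(4c)$, the integral is finite.

Conversely, suppose a nonzero $\mathbf w_0\in\mathcal D$ has $Q(\mathbf w_0)\le0$ and $\ell(\mathbf w_0)\ge0$. Take a ball $B\subset\mathcal D$. The tube $B+[0,\infty)\mathbf w_0$ lies in $\mathcal D$ and has infinite volume. On it, $\ell$ is bounded below, and $Q$ is bounded above by the Lipschitz property. So $\Psi$ is bounded there and the integral diverges. □

LEMMA 2. *Conditions* (C1) *and* (C2) *both hold if and only if $(\boldsymbol\beta,\mathbf u)=\mathbf 0$ is the only solution of*

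$$
\eta_i=0,\quad M_i\le0\qquad\text{for all }i\in\mathcal E. \tag{A.2}
$$

PROOF. If (A.2) holds and $i,h\in\mathcal E$ have $j_i\le j_h$, then $\mathbf x_h'\boldsymbol\beta+u_{j_i}\le M_h\le0=\mathbf x_i'\boldsymbol\beta+u_{j_i}$. So (C2) gives $\boldsymbol\beta=\mathbf 0$, and (C1) then gives $\mathbf u=\mathbf 0$.

If $d_j=0$, then $(\mathbf 0,-\mathbf e_j)$ solves (A.2). If (C1) holds and $\boldsymbol\beta\ne\mathbf 0$ satisfies the inequalities in (C2), set $u_j=-\mathbf x_i'\boldsymbol\beta$ for any event $i$ in interval $j$. This is well defined and nondecreasing in $j$, so $M_i=\eta_i=0$ on $\mathcal E$. □

PROOF OF THEOREM 1. In the coordinates $\mathbf w=(\boldsymbol\beta,\log\boldsymbol\lambda,\log\boldsymbol\theta)$, the parameter space is, up to a null set, the cone $\mathcal D=\{t_1\le\cdots\le t_G\}$. Including the prior and the Jacobian, the term of allocation $\mathbf g$ is proportional to $\exp(\ell_{\mathbf g}-\Psi_{\mathbf g})$, where

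$$
\ell_{\mathbf g}=\boldsymbol\alpha'\boldsymbol\beta+\sum_ja_{0j}u_j+\sum_ka_kt_k+\sum_{i\in\mathcal E}(\eta_i+t_{g_i}),
$$

$$
\Psi_{\mathbf g}=\tfrac12\boldsymbol\beta'\Omega\boldsymbol\beta+\sum_jb_{0j}e^{u_j}+\sum_kb_ke^{t_k}+\sum_{i\in\mathcal E}\Lambda_i+\sum_{i=1}^ne^{t_{g_i}}(1-e^{-\Lambda_i}).
$$

Let $Q_{\mathbf g}$ be the maximum of the functions

$$
(\boldsymbol\beta'\Omega\boldsymbol\beta)^{1/2};\quad u_j\ (b_{0j}>0);\quad t_k\ (b_k>0);\quad M_i\ (i\in\mathcal E);\quad t_{g_i}+\min(M_i,0)\ (1\le i\le n).
$$

The first term of $\Psi_{\mathbf g}$ is half the square of the first function. By (1) and

$$
\tfrac12\min(\Lambda,1)\le1-e^{-\Lambda}\le\min(\Lambda,1), \tag{A.3}
$$

every other nonzero term has the order of the exponential of the corresponding function. Thus Lemma 1 applies, and the posterior is proper if and only if

$$
\ell_{\mathbf g}(\mathbf w)<0\quad\text{for all }\mathbf g\text{ and all nonzero }\mathbf w\in\mathcal D\text{ with }Q_{\mathbf g}(\mathbf w)\le0. \tag{A.4}
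$$

Assume (A.4). Take all $g_i=G$ and $\mathbf w=(\mathbf 0,\mathbf 0,-\mathbf e_1-\cdots-\mathbf e_k)$. Then $Q_{\mathbf g}(\mathbf w)\le0$, and $\ell_{\mathbf g}(\mathbf w)$ equals $-A_k$ for $k<G$ and $-A_G-d$ for $k=G$. This gives (C4). Next, let $\mathbf w\in\mathcal K$ be nonzero. Choose $g_i$ attaining the maximum in (6) for $i\in\mathcal E$, and $g_i=1$ for $i\in\mathcal C$. Then $Q_{\mathbf g}(\mathbf w)\le0$, so $\Phi(\mathbf w)=\ell_{\mathbf g}(\mathbf w)<0$.

Conversely, assume (C4) and that $\Phi<0$ on $\mathcal K\setminus\{\mathbf 0\}$. Let $\mathbf w\in\mathcal D$ be nonzero with $Q_{\mathbf g}(\mathbf w)\le0$. Put $\bar t_k=\min(t_k,0)$ and split

$$
\mathbf w=\mathbf w_1+\mathbf w_2,\qquad\mathbf w_1=(\boldsymbol\beta,\mathbf u,\mathbf t^+),\qquad\mathbf w_2=(\mathbf 0,\mathbf 0,\bar{\mathbf t}).
$$

For $i\in\mathcal E$ we have $M_i\le0$ and $t_{g_i}+M_i\le0$, so $t_1^+\le t_{g_i}^+\le-M_i$. If $t_1>0$, then $\min(M_i,0)\le-t_1<0$, and hence $M_i\le-t_1$, for every $i$. The remaining constraints of $\mathcal K$ are immediate. Therefore $\mathbf w_1\in\mathcal K$ and $\ell_{\mathbf g}(\mathbf w_1)\le\Phi(\mathbf w_1)$, which is negative unless $\mathbf w_1=\mathbf 0$. Summation by parts gives

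$$
\ell_{\mathbf g}(\mathbf w_2)\le\sum_ka_k\bar t_k+d\,\bar t_G=(d+A_G)\bar t_G-\sum_{k<G}A_k(\bar t_{k+1}-\bar t_k),
$$

which by (C4) is negative unless $\mathbf w_2=\mathbf 0$. Adding the two bounds proves (A.4). □

PROOF OF THEOREM 2. On $\mathcal K$ we have $t_k=0$ for $k\notin\mathcal T$. With $t_0=0$, it follows that under (5)

$$
\Phi=\sum_{k\in\mathcal T}B_k(t_k-t_{k-1})+\sum_{i\in\mathcal E}\big[\eta_i+\max\{t_k:t_k\le-M_i\}\big]. \tag{A.5}
$$

Each bracket is at most $\eta_i-M_i\le0$. Under (C5), therefore, $\Phi\le0$, and equality forces $\mathbf t=\mathbf 0$ and (A.2). Lemma 2 and Theorem 1 show that (C1)–(C5) are sufficient.

Conditions (C3) and (C4) are necessary by Theorem 1. If (C1) or (C2) fails, a nonzero solution of (A.2), together with $\mathbf t=\mathbf 0$, is a point of $\mathcal K$ with $\Phi=0$. For $k\in\mathcal T$ with $k\ge2$, the point $(\mathbf 0,\mathbf 0,\mathbf e_k+\cdots+\mathbf e_G)$ lies in $\mathcal K$ and has $\Phi=B_k$. If $1\in\mathcal T$, the point $(\mathbf 0,-\mathbf 1,\mathbf 1)$ lies in $\mathcal K$ and has $\Phi=B_1$. So (C1), (C2) and (C5) are also necessary. □

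PROOF OF COROLLARY 1. (a) Here $\mathbf t=\mathbf 0$ on $\mathcal K$. Thus $\mathcal K$ is the polar of the stated cone, and $\Phi$ is the inner product with the stated vector. A vector is interior to a closed convex cone exactly when its inner product with every nonzero element of the polar is negative.

(b) Here $\mathcal K$ consists of the points with $\boldsymbol\beta=\mathbf 0$, $0\le t_1\le\cdots\le t_G$, $t_k=0$ for $k\notin\mathcal T$, and $u_j\le-t_1$ for all $j$. For such a point and $s\ge0$, define $\mathbf w^s\in\mathcal K$ by $u_j^s=-1\{-u_j>s\}$ and $t_k^s=1\{t_k>s\}$. Then $\mathbf w=\int_0^\infty\mathbf w^s\,ds$.

If $g_i$ attains the maximum in (6) at $\mathbf w$, then $t_{g_i}\le-u_l$ for all $l\le j_i$, and the same inequalities hold at $\mathbf w^s$. Hence

$$
\Phi(\mathbf w)=\int_0^\infty\ell_{\mathbf g}(\mathbf w^s)\,ds\le\int_0^\infty\Phi(\mathbf w^s)\,ds .
$$

It therefore suffices to test the nonzero points of $\mathcal K$ at which $\mathbf t$ is a zero–one vector and $-\mathbf u$ is the indicator of a set $U$. Let $m\ge0$ be the largest integer with $\{1,\ldots,m\}\subseteq U$. There are three cases.

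- If $\mathbf t=\mathbf 0$, then $U$ is nonempty and $\Phi=-\sum_{j\in U}(a_{0j}+d_j)$.
- If $\mathbf t=\mathbf e_k+\cdots+\mathbf e_G$ with $k\in\mathcal T\setminus\{1\}$, then $U$ is arbitrary and $\Phi=B_k-C_m-\sum_{j\in U,\,j>m}(a_{0j}+d_j)$.
- If $\mathbf t=\mathbf 1$, then $1\in\mathcal T$, $m=J$ and $\Phi=B_1-C_J$.

All these values are negative exactly under the stated conditions.

(c) Now $\mathbf u\le\mathbf 0$ on $\mathcal K$, and $\Phi$ equals (A.5) plus the nonpositive term $\sum_ja_{0j}u_j$. Under (C5), $\Phi\ge0$ forces $\mathbf t=\mathbf 0$, $\mathbf u=\mathbf 0$ and $\mathbf x_i'\boldsymbol\beta=0$ on $\mathcal E$. This proves sufficiency. For necessity, note that $1\notin\mathcal T$. Use the points $(\mathbf 0,\mathbf 0,\mathbf e_k+\cdots+\mathbf e_G)$ with $k\in\mathcal T$, and $(\boldsymbol\beta,\mathbf 0,\mathbf 0)$ with $\boldsymbol\beta$ orthogonal to all $\mathbf x_i$, $i\in\mathcal E$. □

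PROOF OF THEOREM 3. (a) We have $a_{01}=a_1=b_1=1$, $a_2=-\kappa$ and $b_{01}=b_2=0$. Condition (C4) reads $\kappa<d+1$.

Write $u=u_1$, $t=t_2$ and $\iota=\iota(\Gamma)$. Let $\xi_0$, $\xi_l$ and $\xi_{lm}$ be the values of $-(\mathbf x'\boldsymbol\beta+u)$ at the three kinds of covariate vector. Then

$$
\beta_l=\xi_0-\xi_l,\qquad u=\sum_{l=1}^p\xi_l-(p+1)\xi_0,\qquad\xi_{lm}+\xi_0=\xi_l+\xi_m. \tag{A.6}
$$

The set $\mathcal K$ is given by $t_1=0$, $t\ge0$ and $\xi_h\ge0$, where $h$ ranges over $0$, the vertices and the edges. Put $\epsilon_h=1\{\xi_h\ge t\}$, $\delta_h=\xi_h-t\epsilon_h\ge0$ and $\Delta=\sum_h\delta_h$. Then

$$
\Phi=u-\kappa t-(p+2)\Delta,\qquad u\le t\Big\{\sum_{l=1}^p\epsilon_l-(p+1)\epsilon_0\Big\}+\Delta .
$$

We claim that $u\le\iota t+(p+1)\Delta$. If $\Delta\ge t$, then $u\le pt+\Delta\le(p+1)\Delta$. If $\epsilon_0=1$, then $u\le\Delta$. In the remaining case, $\Delta<t$ and $\epsilon_0=0$, and (A.6) gives, for every edge,

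$$
t(\epsilon_l+\epsilon_m-\epsilon_{lm})=\delta_{lm}+\delta_0-\delta_l-\delta_m<t .
$$

So $\epsilon_l+\epsilon_m\le\epsilon_{lm}\le1$. The vertices with $\epsilon_l=1$ are thus pairwise nonadjacent, and $u\le\iota t+\Delta$. This proves the claim.

Consequently $\Phi\le(\iota-\kappa)t-\Delta$. By (A.6), $t=\Delta=0$ only at the origin, so $\Phi<0$ on $\mathcal K\setminus\{\mathbf 0\}$ when $\kappa>\iota$. Conversely, let $-\boldsymbol\beta$ be the indicator of $\iota$ pairwise nonadjacent vertices, and take $u=\iota$ and $t=1$. Every $\xi_h$ is then $0$ or $1$, so this point lies in $\mathcal K$ and has $\Phi=\iota-\kappa$. Theorem 1 now gives (a).

(b) For an integer $1\le\kappa\le p$, the posterior in (a) is improper exactly when $\iota(\Gamma)\ge\kappa$. Deciding this inequality is NP-complete, being the clique problem for the complementary graph [Karp (1972)]. Since $D_\Gamma$ is constructed in polynomial time, deciding impropriety is NP-hard.

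For membership in NP, use (A.4). A certificate consists of $\mathbf g$ and, for each $i$, a choice between $t_{g_i}\le0$ and $t_{g_i}+M_i\le0$. Given these, the requirements $\mathbf w\in\mathcal D$, $Q_{\mathbf g}\le0$ and $\ell_{\mathbf g}\ge0$ become a homogeneous rational linear system of polynomial size. It has a nonzero solution exactly when it is feasible with some coordinate set to $1$ or $-1$. Feasibility of rational linear systems is decidable in polynomial time [Schrijver (1986), Chapter 13]. □

For the remaining proofs, put

$$
I(\boldsymbol\vartheta)=\int\prod_if_i(\vartheta_i)\,d\boldsymbol\beta\,d\mathbf u,\qquad V(\boldsymbol\tau,S)=\int_{P(\boldsymbol\tau,S)}e^{-R_{\boldsymbol\tau}}\,d\boldsymbol\beta\,d\mathbf u .
$$

LEMMA 3. *With $\tau_i=\log^+\vartheta_i$, and allowing the value $+\infty$,*

$$
I(\boldsymbol\vartheta)\asymp\Big\{\prod_{i\in\mathcal E}\min(\vartheta_i,1)\Big\}\sum_{S\subseteq\mathcal C}\exp\Big(-\sum_{i\in S}\vartheta_i\Big)V(\boldsymbol\tau,S)\asymp W_0(\boldsymbol\vartheta). \tag{A.7}
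$$

*The constants depend only on the data and the partition.*

PROOF. Let $\zeta_i=\max(\vartheta_i,1)\Lambda_i$, so that $\zeta_i\asymp e^{M_i+\tau_i}$. For $i\in\mathcal E$,

$$
f_i(\vartheta_i)=\min(\vartheta_i,1)\,e^{\eta_i+\tau_i}e^{-T_i},\qquad T_i=\Lambda_i+\vartheta_i(1-e^{-\Lambda_i})\le2\zeta_i .
$$

By (A.3), $T_i\ge\zeta_i/2$ if $\vartheta_i\le1$ or $\Lambda_i\le1$. Otherwise $T_i\ge(\Lambda_i+\vartheta_i)/2\ge\sqrt{\zeta_i}$. In all cases $T_i\ge(\sqrt{\zeta_i}-1)/2$, and so

$$
e^{-2\zeta_i}\le e^{-T_i}\le e\cdot e^{-\sqrt{\zeta_i}/2}. \tag{A.8}
$$

For $i\in\mathcal C$ we have $f_i(\vartheta_i)\ge\max(e^{-\vartheta_i},e^{-\zeta_i})$. If $\vartheta_i\le e^{\Lambda_i}$, then $f_i(\vartheta_i)\le e^{1-\vartheta_i}$. Otherwise $\vartheta_i>\max(1,\Lambda_i)$, so that $\vartheta_i\ge\sqrt{\zeta_i}$ and

$$
\vartheta_i(1-e^{-\Lambda_i})\ge\min(\zeta_i,\vartheta_i)/2\ge(\sqrt{\zeta_i}-1)/2 .
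$$

Hence, for $i\in\mathcal C$,

$$
\tfrac12(e^{-\vartheta_i}+e^{-2\zeta_i})\le f_i(\vartheta_i)\le e\,(e^{-\vartheta_i}+e^{-\sqrt{\zeta_i}/2}). \tag{A.9}
$$

Multiply these bounds over $i$ and expand, letting $S$ be the set of censored subjects who contribute $e^{-\vartheta_i}$. For the first comparison in (A.7), it remains to prove

$$
\int e^{-R_{\boldsymbol\tau}}\prod_{i\notin S}e^{-2\zeta_i}\ge cV(\boldsymbol\tau,S),\qquad
\int e^{-R_{\boldsymbol\tau}}\prod_{i\notin S}e^{-\sqrt{\zeta_i}/2}\le KV(\boldsymbol\tau,S).
$$

The first inequality holds because the $\zeta_i$ with $i\notin S$ are uniformly bounded on $P(\boldsymbol\tau,S)$. For the second, let $F=\max_{i\notin S}(M_i+\tau_i)$, so that the product is at most $\exp(-ce^{F/2})$. The set $\{F\le m\}$ is the translate of $P(\boldsymbol\tau,S)$ by $(\mathbf 0,m\mathbf 1)$, and the integral of $e^{-R_{\boldsymbol\tau}}$ over it is $e^{dm}V(\boldsymbol\tau,S)$. Splitting the space into $\{F\le0\}$ and the sets $\{m-1<F\le m\}$ bounds the second integral by

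$$
V(\boldsymbol\tau,S)\Big[1+\sum_{m\ge1}\exp\{dm-ce^{(m-1)/2}\}\Big].
$$

The series converges, which proves the first comparison.

For the second comparison, fix $(\boldsymbol\tau,S)$ and let $P_s$ be the part of $P(\boldsymbol\tau,S)$ where $R_{\boldsymbol\tau}\le\rho+s$. Then

$$
V=e^{-\rho}\int_0^\infty e^{-s}\operatorname{vol}(P_s)\,ds .
$$

For $s\le1$, $\operatorname{vol}(P_s)\le\mu$. For $s\ge1$, convexity shows that $P_s$ lies in the dilation of $P_1$ by the factor $s$ about a minimizer of $R_{\boldsymbol\tau}$. So $\mu\le\operatorname{vol}(P_s)\le s^{p+J}\mu$. Therefore $V\asymp e^{-\rho}\mu$. □

PROOF OF THEOREM 4. (a) The function $\rho(\cdot,S)$ is finite and convex, hence continuous, so $W$ is measurable. By (A.1) and Lemma 3, $L^*\asymp W$. It remains to show that (C1) and (C2) are necessary.

If either fails, take a nonzero solution of (A.2). Moving in this direction increases no $M_i$ with $i\in\mathcal E$ and leaves $R_{\boldsymbol\tau}$ unchanged. So $P(\boldsymbol\tau,\mathcal C)$ contains a tube of infinite volume on which $R_{\boldsymbol\tau}$ is bounded. Then $V(\boldsymbol\tau,\mathcal C)=\infty$, and (A.7) gives $I(\boldsymbol\vartheta)=\infty$ for every $\boldsymbol\vartheta$.

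(b) Translating $\mathbf u$ shows that $V(\boldsymbol\tau,S)$ is unchanged when a common constant is added to all $\tau_i$. By (A.7), the allocation with all $g_i=G$ therefore contributes at least $c\min(\theta_G,1)^dV(\mathbf 0,\varnothing)$ to $W$. Since $V(\mathbf 0,\varnothing)>0$, the lower bound in (8) follows.

The upper bound follows from (A.7) once we show that

$$
V(\boldsymbol\tau,S)\le V(\boldsymbol\tau,\mathcal C)\le K(1+T)^r,\qquad T=\max_{i\in\mathcal E}\tau_i-\min_{i\in\mathcal E}\tau_i. \tag{A.10}
$$

The first inequality holds by inclusion of the polyhedra. For the second, we may assume $\min_{i\in\mathcal E}\tau_i=0$. The function $\sum_{i\in\mathcal E}(|\eta_i|+M_i^+)$ is continuous and positively homogeneous, and by Lemma 2 it vanishes only at the origin. Hence it is at least $c\|(\boldsymbol\beta,\mathbf u)\|$.

Consider the part of $P(\boldsymbol\tau,\mathcal C)$ where $R_{\boldsymbol\tau}\le s$. There, every $i\in\mathcal E$ satisfies $M_i\le0$ and $-s\le\eta_i+\tau_i\le0$, and so $\|(\boldsymbol\beta,\mathbf u)\|\le K(s+T)$. Choose $p+J-r$ linearly independent forms among the $\eta_i$, $i\in\mathcal E$, and complete them to a fixed linear coordinate system. Each chosen form ranges over an interval of length $s$. Each of the other $r$ coordinates ranges over an interval of length $K(s+T)$. Consequently

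$$
V(\boldsymbol\tau,\mathcal C)\le K\int_0^\infty e^{-s}s^{p+J-r}(s+T)^r\,ds\le K(1+T)^r,
$$

which proves (A.10).

For the data (7), the $J$ vectors $(\mathbf x_i,\mathbf e_i)$ are linearly independent, so $r=p$. Let $\theta_1\ge1$, and take $g_1=G$ and $g_i=1$ for $i\ge2$. Use $\sigma_i=\eta_i+\tau_i$, $1\le i\le J$, and $u_2,\ldots,u_{J-1}$ as coordinates. This change of variables preserves volume. Consider the region

$$
-3\le\sigma_1\le-2,\qquad-1\le\sigma_i\le0\quad(i\ge2),
$$

$$
-\log\theta_G-2\le u_2\le\cdots\le u_{J-1}\le-\log\theta_1-1 .
$$

Since $u_1=\sigma_1-\log\theta_G$ and $u_J=\sigma_J-\log\theta_1$, the vector $\mathbf u$ is nondecreasing there, and $M_i+\tau_i=\sigma_i\le0$. The region thus lies in $P(\boldsymbol\tau,\varnothing)$ and has $R_{\boldsymbol\tau}\le J+2$. Its volume is $\{1+\log(\theta_G/\theta_1)\}^p/p!$. By (A.7), $W$ has the order of the upper bound in (8).

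(c) If $r=0$, then (A.2) has only the zero solution, so (C1) and (C2) hold by Lemma 2. The two bounds in (8) then have the same order, and (a) gives the result. □

PROOF OF COROLLARY 2. The normalizing constant is the prior expectation of $I(\boldsymbol\vartheta)$. Under (C1) and (C2), (A.7) and (A.10) give $I(\boldsymbol\vartheta)\le K\sum_{i\in\mathcal E}(1+\log^+\vartheta_i)^r$, which has finite expectation. Otherwise $I\equiv\infty$, as shown in the proof of Theorem 4(a). □
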